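# Personalized Features Launder Shortcuts: A Capacity Threshold for the Number of Clients in Federated Invariant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated invariant learning uses the client index in place of an environment label. FedPIN (Tang et al., 2024a) builds its global anchor in this way, on the premise that invariance across clients removes both personalized and spurious features. We ask how many clients this premise needs. A personalized feature that is independent of the label can recalibrate a shortcut so that it becomes exactly invariant. Every minimizer of the anchor objective then uses the shortcut, however large the penalty weight $\alpha$ is. Conversely, when sufficiently diverse environments are assigned at random, every minimizer over all measurable encoders has expected out-of-distribution (OOD) regret $O(\kappa+1/\alpha)$, where $\kappa$ is the probability of re-identifying a client from one sample. Both terms are of optimal order. For $d$ personalized coordinates carrying $\mathsf C$ nats each about the client, these bounds give a sharp threshold at $\log N=d\mathsf C$ for the number of clients $N$, and determine the order of the regret throughout a window of width $\sqrt d$. For Gaussian features with signal-to-noise ratio $r$, the threshold is $(1+r)^{d/2}$ clients, even when invariance is a hard constraint.

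## 1. Introduction

A classifier trained on colored digits may predict the label from the color, and then fail when the colors change. Invariant learning (IL) exposes such a shortcut by comparing environments (Arjovsky et al., 2019). If color agrees with the label 80% of the time in one environment and 90% in another, while shape is equally reliable in both, then only shape is kept.

Personalized federated learning (PFL) adds a second source of variation, because every client has features of its own. FedPIN (Tang et al., 2024a) handles the two sources in two stages. It first learns an *anchor* $\Phi$ by penalizing $I(U;Y\mid\Phi)$, where $U$ is the client index and $Y$ is the label. It then treats a feature as personalized if it is dependent on the anchor given the label. The second stage requires that the first has removed the shortcut. This seems plausible, since environments are assigned to clients at random.

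However, the encoder is chosen after that assignment. It can use a personalized feature to guess the client, look up that client's environment, and weaken the shortcut by the amount that makes all clients agree. We call this *laundering* the shortcut. It is easy with two clients and should be hard when a sample could have come from many. This suggests our question: **How many clients does it take before invariance across clients removes a shortcut?**

Enough clients to exhibit all the environments do not suffice. There must be so many that a sample no longer identifies its owner. Our contributions are as follows.

- We construct representations that use the shortcut, have exactly zero penalty, and fit better than the true invariant feature. They exist for every assignment of environments once the clients' personalized distributions are linearly independent.
- We prove an OOD regret bound $O(\kappa+1/\alpha)$ for the anchor objective. It covers all measurable encoders and has no complexity term.
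- We locate the transition between the two regimes at $\log N=d\mathsf C$, and determine its second-order window.

## 2. Related Work

**Invariant Learning (IL)** Rosenfeld et al. (2021) show that linear invariant risk minimization (IRM) succeeds when environments outnumber the spurious dimensions, and exhibit exactly feasible spurious solutions otherwise. For nonlinear encoders they construct one nearly optimal predictor that fails on test inputs far from the training data. Zhou et al. (2026) give a near-optimal failure for coding-rate objectives. Kamath et al. (2021) analyze two-bit environments, using the fact that invariance constraints are affine in the environment. We use that fact too.

The closest failure mechanism is that of Guo et al. (2021). They show by examples and experiments that IRM can be evaded by representations that predict the domain and so do not overlap across domains. They propose conditional distribution matching as a remedy. Our construction can satisfy that remedy exactly. Our lower bound concerns every minimizer, holds with sufficiently diverse environments, and uses test distributions with bounded density ratio to the training distribution. It is also matched by a positive result. For restricted hypothesis classes, Dwork et al. (2025) characterize how many domains are needed to generalize to fresh domains. We study a different quantity, the robustness of unrestricted encoders on the participating clients.

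**Heterogeneous Federated Learning** FedIIR (Guo et al., 2023) and FedSDR (Tang et al., 2024b) have guarantees for linear features. FedPIN computes a conditional mutual information as a difference of two losses, as in Chang et al. (2020). Its Theorem 4.3 asserts that, for a suitable weight, the anchor is a function of the global invariant feature alone. We show that this conclusion fails under the protocol of its experiments, where each client has one randomly drawn environment. Theorem 4.7 gives a quantitative replacement.

**Ideas from Other Fields** Group-dependent randomization equalizes error rates in fair classification (Hardt et al., 2016), also with noisy group labels (Mozannar et al., 2020). Lipton et al. (2018) show that a constrained learner may recruit an irrelevant proxy for the group. Laundering is the analogous effect in IL. Our analysis uses soft covering (Wyner, 1975; Han & Verdú, 1993), posterior-sampling decoders (Yassaee et al., 2013), and channel dispersion (Polyanskiy et al., 2010). We prove the versions we need.

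## 3. Problem Formulation

**Notations.** Logarithms are natural and all spaces are standard Borel. We write $Wh=\int h\,dW$ and $\Psi(z)=\Pr[\mathcal N(0,1)>z]$. The label $Y$ takes $K\ge2$ values and the shortcut $S$ takes $M\ge2$ values. The client index $U$ is uniform on $[N]$. All quantities are computed from population distributions.

### 3.1. Causal Setup

Let $G$ be the global invariant feature, denoted $Z_C^g$ by Tang et al. (2024a). The law of $(Y,G)$ is common to all clients, and $\eta_G(y)=\mathbb P(Y=y\mid G)\ge\beta>0$.

The personalized feature is $Z_C^p=(G,F)$. We call its individual part $F$ the *fingerprint*. On client $u$ it has law $W_u$ and is independent of $(Y,G,S)$. Section 4.4 allows $F$ to predict the label.

An *environment* is a stochastic matrix $Q(s\mid y)$. It generates $S$ from $Y$, independently of $G$ given $Y$. There are $m$ training environments $Q_1,\dots,Q_m$, with entries at least $\sigma>0$, and client $u$ trains in $Q_{e_u}$. Under *random assignment*, the $e_u$ are independent, uniform on $[m]$, and independent of the laws $W_u$.

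The input $X$ is an injective measurable function of $(G,F,S)$, so we identify the two. Our lower bounds use the first assumption below and our upper bounds use the second.

**Assumption 3.1 (Informative Shortcut).** Each $Q_e$ has rank $K$. We can therefore fix $\rho\in(0,1]$ and functions $\psi_e:[M]\to[-1,1]$ such that
$$\sum_sQ_e(s\mid y)\psi_e(s)=\rho\,\mathbf 1[y=1].$$

**Assumption 3.2 (Diverse Environments).** Every environment is an affine combination of $Q_1,\dots,Q_m$. Environments form a polytope, so there is a finite $\Lambda$ for which the coefficients can always be chosen with $\ell_1$-norm at most $\Lambda$.

Both assumptions hold for generic environments when $M\ge K$ and $m>K(M-1)$. With two classes and two colors, three environments suffice.

### 3.2. Anchor Objective

An encoder is a possibly randomized map $X\mapsto\Phi$. Its classifier is the pooled training posterior $\hat\eta=\mathbb P(Y=\cdot\mid\Phi)$. After optimizing both classification heads, the global objective of FedPIN is
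$$\mathcal L_\alpha(\Phi)=H(Y\mid\Phi)+\alpha I(U;Y\mid\Phi).\tag{1}$$
The value $\alpha=\infty$ denotes the hard constraint $I(U;Y\mid\Phi)=0$. The intended solution has $\mathcal L_\alpha(G)=H(Y\mid G)$.

Since $E=e_U$ is a function of $U$, the penalty also equals $I(E,U;Y\mid\Phi)$. In particular, random assignment does not make $E$ and $U$ independent within the realized federation, which Proposition 4.2 of Tang et al. (2024a) assumes.

**Definition 3.3 (OOD Regret).** Let $\mathcal R_u(Q)=\mathbb E[-\log\hat\eta(Y)]$ be the risk on client $u$ when its shortcut is generated by $Q$. Define
$$\operatorname{Reg}(\Phi)=\max_{Q'_1,\dots,Q'_m}\frac1N\sum_u\mathcal R_u(Q'_{e_u})-H(Y\mid G).$$

Thus each training environment may be replaced by an arbitrary test environment, and $\operatorname{Reg}(G)=0$. A *$\xi$-minimizer* is an encoder within $\xi$ of the infimum of (1). Let $\underline{\operatorname{Reg}}_\alpha$ and $\overline{\operatorname{Reg}}_\alpha$ be the limits, as $\xi\downarrow0$, of the infimum and supremum of the regret over $\xi$-minimizers. The regret of every exact minimizer lies between them.

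**Definition 3.4 (Re-identification Probability).** Put $\bar W=\frac1N\sum_uW_u$ and $\pi_u(f)=\mathbb P(U=u\mid F=f)$. Define
$$\kappa=\mathbb E\,\pi_U(F)=\int\sum_u\pi_u^2\,d\bar W\in[1/N,1].$$

This is the probability that a client drawn from the posterior is the true owner of the sample.

## 4. Theoretical Analysis

All proofs are in the appendix. The constants $c_0,C_0,C_1$ depend only on $\beta$ and $Q_1,\dots,Q_m$. We first show that any training advantage over $G$ becomes a loss under some shift.

**Lemma 4.1.** *For any encoder and any classifier with finite pooled training risk $\mathcal R_{tr}$, the regret is at least $(H(Y\mid G)-\mathcal R_{tr})/(M-1)$.*

### 4.1. Lower Bound: Shortcut Laundering

To launder a shortcut, the encoder needs a function of the fingerprint with a prescribed mean on each client.

**Definition 4.2 (Traceability).** Let $w$ be a $[0,1]$-valued function of the fingerprint and let $\tau\in[0,1]$. The pair $(w,\tau)$ is *admissible* if for every $a\in[-1,1]^N$ there is a function $h$ with
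$$|h|\le w,\qquad W_uh=\tau a_u\,W_uw\quad\text{for all }u.$$
The *traceability* $\mathsf T$ is the supremum of $\tau^2\,\bar Ww$ over admissible pairs.

**Lemma 4.3.** *The following statements hold.*

1. *If $W_1,\dots,W_N$ are linearly independent, then $(1,\tau)$ is admissible for some $\tau>0$.*
2. *Let $T_1,\dots,T_N$ be disjoint sets with union $T$. If $W_u(T_u)\ge\frac{1+\tau}2W_u(T)>0$ for every $u$, then $(\mathbf 1_T,\tau)$ is admissible.*
3. *$\mathsf T\le\kappa$.*

The second statement describes a client classifier that may abstain. Whenever it answers, it needs only to be right more often than wrong on each client.

**Theorem 4.4.** *Let Assumption 3.1 hold. For every assignment of environments and every admissible $(w,\tau)$, there is a variable $J\in\{-1,0,1\}$, computed from $(F,S)$, such that $\Phi=(G,J)$ satisfies*
$$I(U;Y\mid\Phi)=0,\qquad H(Y\mid\Phi)\le H(Y\mid G)-\frac{\beta\rho^2}4\,\tau^2\,\bar Ww.$$
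*If $w\equiv1$, then $(\Phi,Y)$ has the same law on all clients. If the $W_u$ are atomless, $J$ can be chosen deterministic. Consequently, with $c_0=\beta\rho^2/(4(M-1))$,*
$$\underline{\operatorname{Reg}}_\alpha\ge c_0\,\mathsf T\qquad\text{for every }\alpha\in[0,\infty].$$

Neither a larger weight nor a carefully designed assignment avoids this bound. The failure also reaches the second stage of FedPIN and other invariance penalties.

**Corollary 4.5.** *Let Assumption 3.1 hold.*

1. *If $\mathsf T>0$, every minimizer of (1) has $I(S;\Phi\mid Y,U)>0$. On some client, the shortcut therefore shows the dependence on the anchor that is meant to single out personalized features.*
2. *Replace (1) by the pooled cross-entropy plus any nonnegative penalty that vanishes whenever $(\Phi,Y)$ is independent of $U$ and the classifier is the posterior. If $(1,\tau)$ is admissible, every minimizer has regret at least $c_0\tau^2$.*

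The second statement covers the IRM penalty, the variance of risks (Krueger et al., 2021), conditional distribution matching, and their sums.

When clients are almost always recognizable, the anchor reproduces each client's own unpenalized predictor.

**Proposition 4.6.** *Put $B=\log(1/(\beta\sigma))$. For $\alpha<\infty$, every $\xi$-minimizer satisfies*
$$\mathbb E\,\mathrm{KL}\big(\mathbb P(Y\mid X,U)\,\|\,\hat\eta\big)\le(1+\alpha)B(1-\kappa)+\xi.$$

### 4.2. Upper Bound: Anonymous Clients

Apart from a finite penalty weight, re-identification is the only obstruction.

**Theorem 4.7.** *Let Assumption 3.2 hold. For arbitrary $W_1,\dots,W_N$ and $\alpha\in(0,\infty]$, random assignment gives*
$$\mathbb E\,\overline{\operatorname{Reg}}_\alpha\le C_0\Big(\kappa+\frac1\alpha\Big).$$
*The same bound holds when (1) is minimized over any class of encoders that contains $G$.*

A direct soft-covering argument would give $\sqrt\kappa$. The linear rate comes from a self-bounding step: the fingerprint can distort the invariance test only in proportion to the predictor's distance from $\eta_G$.

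**Remark 4.8.** Neither term can be improved in order.

For the first term, let $F$ equal $U$ with probability $q\ge1/N$ and be blank otherwise. Then $\kappa\le2q$ and $\mathsf T\ge q$, so Theorem 4.4 gives regret at least $c_0\kappa/2$.

For the second, let $G$ be finite and $F$ constant. Suppose that on some event $\{G=g,S=s\}$ the prediction $\eta_{g'}$ has smaller expected loss than $\eta_g$ in every training environment, as happens when color is more reliable than shape. On that event, report $g'$ with probability $\epsilon$, and otherwise report $G$. The training loss falls by $\Omega(\epsilon)$. Each client's posterior moves by $O(\epsilon)$, so the penalty is $O(\alpha\epsilon^2)$. Taking $\epsilon$ to be a small multiple of $1/\alpha$, Lemma 4.1 gives regret $\Omega(1/\alpha)$ for $\alpha\ge1$.

### 4.3. Threshold: The Number of Clients

We consider two models of a $d$-dimensional fingerprint. In both, clients have independent random types $\theta_u$.

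- **Product model.** The $d$ coordinates of $\theta_u$ are i.i.d., and each passes independently through a fixed channel to produce one coordinate of $F$. The information density of one input-output pair has mean $\mathsf C$ and variance $\mathsf V\in(0,\infty)$.
- **Gaussian model.** The type is uniform on the sphere of radius $\sqrt{rd}$ in $\mathbb R^d$, where $r>0$, and $W_u=\mathcal N(\theta_u,I_d)$. Here $\mathsf C$ and $\mathsf V$ are the Shannon capacity and dispersion of the Gaussian channel:
$$\mathsf C=\frac12\log(1+r),\qquad\mathsf V=\frac{r(r+2)}{2(1+r)^2}.$$

**Theorem 4.9.** *Let Assumptions 3.1 and 3.2 hold, with random assignment. Suppose that $d\to\infty$, $\alpha=\alpha_d\to\infty$, and*
$$\frac{\log N-d\mathsf C}{\sqrt{d\mathsf V}}\to z\in[-\infty,\infty].$$
*In the product model, assume also that $\log\alpha=o(\sqrt d)$. In the Gaussian model there is no further restriction, and $\alpha=\infty$ is allowed. Then $\mathbb E\kappa\to\Psi(z)$ and*
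$$c_0\Psi(z)\le\liminf\mathbb E\,\underline{\operatorname{Reg}}_\alpha\le\limsup\mathbb E\,\overline{\operatorname{Reg}}_\alpha\le C_0\Psi(z).$$
*In the Gaussian model, moreover, $\mathsf T\to\Psi(z)$ in probability.*

The expected regret therefore vanishes if and only if $z=+\infty$. Without fingerprints, Theorem 4.7 gives regret $O(1/N)$ under the hard constraint. Appending $d$ Gaussian coordinates that say nothing about the label raises the number of clients required to $(1+r)^{d/2+o(d)}$. For scale, $(1+r)^{d/2}=2^{32}$ when $r=1$ and $d=64$.

### 4.4. Extension: Predictive Personalized Features

Now let $F\sim W_u(\cdot\mid G,Y)$. Assume that $S$ is independent of $(G,F)$ given $(Y,U)$, and that $\mathbb P(Y=y\mid G,F,U)\ge\beta$. Put $\kappa=\mathbb E\sum_u\mathbb P(U=u\mid G,F)^2$.

A predictor may now improve on $G$ legitimately. We therefore measure its use of the shortcut by the worst-case test risk minus the training risk,
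$$\operatorname{Gap}(\Phi)=\operatorname{Reg}(\Phi)+H(Y\mid G)-H(Y\mid\Phi),$$
and define $\underline{\operatorname{Gap}}_\alpha$ and $\overline{\operatorname{Gap}}_\alpha$ as before.

**Theorem 4.10.** *Under Assumptions 3.1 and 3.2, with random assignment and $0<\alpha<\infty$,*
$$\underline{\operatorname{Gap}}_\alpha\ge\frac{\beta\rho^2}4-(1+\alpha)B(1-\kappa),\qquad\mathbb E\,\overline{\operatorname{Gap}}_\alpha\le C_1\big(\sqrt\kappa+\alpha^{-1/2}\big).$$
*If $F=(F_0,F_1)$, where $F_0$ is a label-independent fingerprint with re-identification probability $\kappa_0$ and $F_1$ takes at most $n$ values, then $\kappa_0\le\kappa\le n\sqrt{\kappa_0}$.*

Adding a fixed finite predictive feature to either model of Section 4.3 thus leaves the threshold in place. For fixed $\alpha$, the limiting expected gap is at least $\beta\rho^2/4$ when $z=-\infty$ and at most $C_1\alpha^{-1/2}$ when $z=+\infty$.

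## 5. An Exact Example

Consider the two-bit idealization of Colored-MNIST. The label is a uniform bit, and shape $G$ and color $S$ are independent symmetric noisy copies of it. Shape is correct with probability $3/4$. Color is correct with probability $p=0.8$ on client 1 and $p=0.9$ on client 2.

Without a fingerprint, shape is optimal under the hard constraint. Indeed, calibration of a fixed predictor is affine in $p$, so it extends from the two training values to $p=1/2$. There color is pure noise, which forces every posterior into $[1/4,3/4]$.

Now add a bit $F$, independent of the label, that equals 1 with probability $3/4$ on client 1 and $1/4$ on client 2. Let
$$\Phi=S\ \text{ if }F=1,\qquad\Phi=G\ \text{ if }F=0.$$
Its accuracies on the two clients are
$$\tfrac34(0.8)+\tfrac14(0.75)=0.7875=\tfrac14(0.9)+\tfrac34(0.75).$$
By symmetry, $(\Phi,Y)$ has the same law on both clients.

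*Table 1. Exact accuracies (%). Test accuracy is averaged over the two clients, with $p$ ranging over $[0,1]$.*

| Feature | Client 1 | Client 2 | Penalty | Worst test | Average test |
|---|---|---|---|---|---|
| Shape $G$ | 75 | 75 | zero | 75 | 75 |
| Color $S$ | 80 | 90 | positive | 0 | 50 |
| Laundered $\Phi$ | 78.75 | 78.75 | zero | 37.5 | 62.5 |

For every $\alpha$, objective (1) strictly prefers this deterministic bit to every function of shape.

## 6. Conclusion

For unrestricted encoders, the number of clients needed by the anchor objective is set by the information that personalized features carry about their owners. Below the threshold, every minimizer uses the shortcut. Above it, the anchor's regret vanishes as the penalty weight grows.

These results concern population objectives and finite shortcut alphabets. They do not rule out success with fewer clients through restricted encoders or other learning principles. The exact regret constant inside the window remains open, as does the hard constraint for general product fingerprints.

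---

Throughout the appendix, $b=\beta\sigma$ and $Q_0(s\mid y)=1/M$. Bayes' rule gives $\mathbb P(Y=y\mid X,U)\ge b$. Hence $\hat\eta(y)\ge b$ for every encoder, and its loss is at most $B$. Every test law has density at most $1/\sigma$ with respect to the same client's training law, so the choice of version of $\hat\eta$ is immaterial.

## A. Shortcut Laundering

### A.1. Proof of Lemma 4.1 and Lemma 4.3

*Proof of Lemma 4.1.* Under $Q_0$, the pair $(F,S)$ is independent of $(Y,G)$, so $\mathcal R_u(Q_0)\ge H(Y\mid G)$. Define the environment
$$Q'_e(s\mid y)=\frac{1-Q_e(s\mid y)}{M-1}.$$
Risk is linear in the environment and $(M-1)Q'_e+Q_e=MQ_0$. Therefore
$$(M-1)\mathcal R_u(Q'_{e_u})+\mathcal R_u(Q_{e_u})=M\mathcal R_u(Q_0).\tag{2}$$
Average over $u$ and rearrange. □

*Proof of Lemma 4.3.* (1) By linear independence, the map $h\mapsto(W_uh)_u$ from bounded measurable functions to $\mathbb R^N$ is onto. Choose bounded $h_v$ with $W_uh_v=\mathbf 1[u=v]$. For sufficiently small $\tau>0$, the function $h=\tau\sum_va_vh_v$ works for every $a$.

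(2) We may assume $\tau>0$. The matrix $D_{uv}=W_u(T_v)/W_u(T)$ is stochastic, with diagonal entries at least $(1+\tau)/2$. Looking at a coordinate where $|x_u|$ is largest gives $\|Dx\|_\infty\ge\tau\|x\|_\infty$. Thus $D$ is invertible and $x=\tau D^{-1}a$ lies in $[-1,1]^N$. Take $h=\sum_vx_v\mathbf 1_{T_v}$.

(3) Let $(w,\tau)$ be admissible. For $a\in\{-1,1\}^N$ and the corresponding $h$,
$$\tau\bar Ww=\frac1N\sum_ua_uW_uh\le\int w\,\Big|\sum_ua_u\pi_u\Big|\,d\bar W.$$
Average over independent uniform signs and apply Cauchy–Schwarz, using $w^2\le w$. This gives $\tau\bar Ww\le\sqrt{\kappa\,\bar Ww}$. □

### A.2. Proof of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* For each shortcut value $s$, admissibility provides $h_s$ with $|h_s|\le w$ and $W_uh_s=\tau\psi_{e_u}(s)W_uw$. Define
$$\mathbb P(J=\pm1\mid X)=\frac{w(F)\pm h_S(F)}2,\qquad\mathbb P(J=0\mid X)=1-w(F).$$
By Assumption 3.1,
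$$\mathbb P(J=\pm1\mid Y,G,U=u)=W_uw\cdot\frac{1\pm\tau\rho\mathbf 1[Y=1]}2,\tag{3}$$
and $\mathbb P(J=0\mid Y,G,U=u)=1-W_uw$. The client enters only through factors that do not involve $Y$, and these cancel in Bayes' rule. Hence $I(U;Y\mid G,J)=0$. If $w\equiv1$, the client does not enter at all.

The event $\{J\ne0\}$ has probability $\bar Ww$ and is independent of $(Y,G)$. On this event, $J$ is distributed as a sign $J'$ with conditional mean $\tau\rho\mathbf 1[Y=1]$. By Pinsker's inequality, signs with means $a$ and $a'$ have divergence at least $(a-a')^2/2$. Thus
$$I(Y;J'\mid G)\ge\frac{\tau^2\rho^2}2\,\mathbb E\big[\eta_G(1)(1-\eta_G(1))\big]\ge\frac{\beta\rho^2\tau^2}4.\tag{4}$$
The entropy bound follows from $I(Y;J\mid G)=\bar Ww\cdot I(Y;J'\mid G)$.

For the deterministic version we use the theorem of Dvoretzky et al. (1951). Given finitely many atomless finite measures $W_u$ and finitely many nonnegative measurable functions $p_j$ summing to one, there is a measurable partition $(A_j)$ with $W_u(A_j)=W_up_j$ for all $u,j$. Applying it separately for each $s$ preserves (3).

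Finally, $\inf\mathcal L_\alpha\le H(Y\mid G)-\beta\rho^2\mathsf T/4$ for every $\alpha$. A $\xi$-minimizer therefore has training risk at most $H(Y\mid G)-\beta\rho^2\mathsf T/4+\xi$. Apply Lemma 4.1. □

*Proof of Corollary 4.5.* Suppose $I(S;\Phi\mid Y,U)=0$. The training environments have positive entries, so the law of $\Phi$ given $(Y,S=s,U)$ does not depend on $s$. This law is also unaffected by the environment. Hence $\mathcal R_u(Q_{e_u})=\mathcal R_u(Q_0)\ge H(Y\mid G)$ for every $u$, which is impossible for a minimizer when $\mathsf T>0$.

For the second statement, the encoder of Theorem 4.4 with $w\equiv1$ has zero penalty. Every minimizer has training risk at most $H(Y\mid G)-\beta\rho^2\tau^2/4$, and Lemma 4.1 applies. □

### A.3. Proof of Proposition 4.6

For a set $T$ of fingerprints, let $\Phi_T$ report $X$ when $F\in T$ and only $G$ otherwise, with the two cases marked. Put $p_v=\mathbb P(Y\mid X,U=v)$.

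Outside $T$, every client has posterior $\eta_G$. Inside $T$, the pooled posterior has no larger expected loss than the classifier $\sum_v\pi_vp_v$. Convexity of divergence and the bound $\mathrm{KL}(p_u\|p_v)\le B$ give
$$I(U;Y\mid\Phi_T)\le\mathbb E\Big[\mathbf 1_T\sum_v\pi_v\mathrm{KL}(p_U\|p_v)\Big]\le B\int_T\Big(1-\sum_u\pi_u^2\Big)d\bar W.\tag{5}$$
Also,
$$\mathcal L_\alpha(\Phi)=H(Y\mid\Phi,U)+(1+\alpha)I(U;Y\mid\Phi).\tag{6}$$
Take $T$ to be the whole space. Then every $\xi$-minimizer satisfies
$$H(Y\mid\Phi)-H(Y\mid X,U)\le(1+\alpha)B(1-\kappa)+\xi.$$
The left side is the divergence in the proposition. □

## B. Regret Bound

*Proof of Theorem 4.7.* Let $\nu_e$ be the fraction of clients in environment $e$, and let $\bar W_e$ be their average fingerprint law. Put
$$L_e=\frac{d\bar W_e}{d\bar W},\qquad\chi_e=\int(L_e-1)^2d\bar W,\qquad\chi=\sum_e\nu_e\chi_e.$$
Call the assignment *balanced* if $\nu_e\ge1/(2m)$ for all $e$. In Steps 1–4, fix a balanced assignment and an encoder with $\mathcal L_\alpha(\Phi)\le H(Y\mid G)+\xi$.

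Write $\mathbb E_{Q,W}$ for expectation with environment $Q$ and fingerprint law $W$, keeping the encoder and classifier fixed. The pooled training expectation is $\sum_e\nu_e\mathbb E_{Q_e,\bar W_e}$. Define
$$\ell(\eta,y)=-\log\eta(y),\qquad I=I(U;Y\mid\Phi),\qquad\mathcal D=\mathbb E_{Q_0,\bar W}\mathrm{KL}(\eta_G\|\hat\eta).$$
Functions of $(\eta,y)$ are evaluated at $(\hat\eta,Y)$ unless indicated. Under $Q_0$, the label and $\Phi$ are independent given $G$, so
$$\mathbb E_{Q_0,\bar W}\ell=H(Y\mid G)+\mathcal D.\tag{7}$$

**Step 1: Changing the fingerprint law.** Let $\Gamma(\eta,y)$ be $b^{-2}$-Lipschitz in $\eta$, for the sup norm, on probability vectors with entries at least $b$. The variable $L_e(F)-1$ has mean zero and is independent of $(G,Y)$. Hence
$$\mathbb E_{Q,\bar W_e}\Gamma-\mathbb E_{Q,\bar W}\Gamma=\mathbb E_{Q,\bar W}\Big[(L_e(F)-1)\big(\Gamma(\hat\eta,Y)-\Gamma(\eta_G,Y)\big)\Big].$$
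Since $Q\le MQ_0$ entrywise, Pinsker's inequality gives $\mathbb E_{Q,\bar W}\|\hat\eta-\eta_G\|_\infty^2\le M\mathcal D/2$. Balance gives $\chi_e\le2m\chi$. By Cauchy–Schwarz, for all $Q$ and $e$,
$$\big|\mathbb E_{Q,\bar W_e}\Gamma-\mathbb E_{Q,\bar W}\Gamma\big|\le b^{-2}\sqrt{mM\chi\mathcal D}.\tag{8}$$

**Step 2: Extending calibration to every environment.** Put
$$\varphi(t)=\frac{-\log t}{1-t}=\int_0^1\frac{dx}{t+x(1-t)},\qquad\Gamma_k(\eta,y)=\varphi(\eta(k))\big(\mathbf 1[y=k]-\eta(k)\big).$$
The integral shows that $0\le\varphi\le1/b$ and $|\varphi'|\le1/(2b^2)$ on $[b,1]$. As $b\le1/2$, both $\Gamma_k$ and $\ell$ satisfy the hypothesis of Step 1.

Recall that $I=\mathbb E\,\mathrm{KL}(\mathbb P(Y\mid\Phi,U)\|\hat\eta)$. Conditioning on $(\Phi,U)$, and then applying the inequalities of Pinsker and Jensen, gives
$$\big|\mathbb E_{Q_e,\bar W_e}\Gamma_k\big|\le\frac1b\,\mathbb E\Big[\big|\mathbb P(Y=k\mid\Phi,U)-\hat\eta(k)\big|\;\Big|\;e_U=e\Big]\le\frac1b\sqrt{\frac I{2\nu_e}}\le\frac{\sqrt{mI}}b.$$
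With (8), this yields $|\mathbb E_{Q_e,\bar W}\Gamma_k|\le\Delta$, where
$$\Delta=b^{-2}\sqrt{mM}\big(\sqrt I+\sqrt{\chi\mathcal D}\big).$$
These $m$ expectations now share one fingerprint law. Linearity in the environment and Assumption 3.2 give
$$|\mathbb E_{Q,\bar W}\Gamma_k|\le\Lambda\Delta\qquad\text{for all }Q,k.$$

**Step 3: From calibration to risk.** By construction, $\Gamma_k=\ell$ on the event $\{Y=k\}$. If $Q$ and $Q'$ differ only in row $k$, it follows that
$$\mathbb E_{Q,\bar W}\ell-\mathbb E_{Q',\bar W}\ell=\mathbb E_{Q,\bar W}\Gamma_k-\mathbb E_{Q',\bar W}\Gamma_k.$$
This has absolute value at most $2\Lambda\Delta$. Move from $Q_0$ to $Q$ one row at a time, and then apply (8) to $\ell$. For all $Q$ and $e$ we obtain
$$\big|\mathbb E_{Q,\bar W_e}\ell-\mathbb E_{Q_0,\bar W}\ell\big|\le\Theta:=A\big(\sqrt I+\sqrt{\chi\mathcal D}\big),\qquad A=3K\Lambda b^{-2}\sqrt{mM}.\tag{9}$$

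**Step 4: Using optimality.** Equations (7) and (9) imply
$$H(Y\mid\Phi)\ge H(Y\mid G)+\mathcal D-\Theta,\qquad\operatorname{Reg}(\Phi)\le\mathcal D+\Theta.$$
Set $Z=\mathcal D+\alpha I$ and $\varepsilon=\chi+1/\alpha$. If $\alpha=\infty$, then $I=0$ and we set $Z=\mathcal D$. The first inequality and the assumption on $\mathcal L_\alpha(\Phi)$ give $Z\le\Theta+\xi$. By Cauchy–Schwarz,
$$\Theta\le A\sqrt{\varepsilon Z}\le\frac Z2+\frac{A^2\varepsilon}2.$$
Therefore $Z\le A^2\varepsilon+2\xi$ and $\Theta\le A^2\varepsilon+\xi$. We conclude that
$$\operatorname{Reg}(\Phi)\le2A^2\Big(\chi+\frac1\alpha\Big)+3\xi.\tag{10}$$

**Step 5: Averaging over assignments.** At each fingerprint value,
$$\nu_e(L_e-1)=\sum_u\Big(\pi_u-\frac1N\Big)\mathbf 1[e_u=e],$$
where the left side is read as zero for an empty group. The coefficients sum to zero and the indicators are independent with mean $1/m$. The second moment is therefore at most $\frac1m\sum_u\pi_u^2$. Integrating and summing over $e$ gives $\mathbb E\sum_e\nu_e^2\chi_e\le\kappa$, and hence
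$$\mathbb E[\chi\,\mathbf 1_{\rm balanced}]\le2m\kappa.$$
By the Chernoff bound, the assignment is unbalanced with probability at most
$$me^{-N/(8m)}\le8m^2/N\le8m^2\kappa.$$
The regret never exceeds $B$. Combining these facts with (10) and letting $\xi\downarrow0$ proves the theorem with $C_0=4mA^2+8m^2B$. The only comparison encoder used was $G$. □

## C. Threshold Analysis

We now prove Theorem 4.9. Our bounds on the regret are pointwise in the types, so expectations over types may be read as inner or outer expectations where needed.

### C.1. The Upper Bound

In the product model, let $W_*$ be the fingerprint law averaged over the type. In the Gaussian model, let $W_*=\mathcal N(0,(1+r)I_d)$. Put $\imath_u=\log(dW_u/dW_*)$. For $t>0$, splitting the integral according to the size of $\imath_u$ gives
$$\kappa=\frac1N\sum_u\int\pi_u\,dW_u\le\frac1N\sum_uW_u(\imath_u>\log N-t)+e^{-t}.\tag{11}$$
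Here we used $dW_u\le Ne^{-t}dW_*$ on the complementary event, and $\sum_u\pi_u=1$.

In the product model, when $F\sim W_u$ and $\theta_u$ is random, $\imath_u(F)$ is a sum of $d$ i.i.d. terms with mean $\mathsf C$ and variance $\mathsf V$. In the Gaussian model, write $F=\theta_u+\zeta$ with $\zeta\sim\mathcal N(0,I_d)$. Direct calculation gives
$$\imath_u(F)=d\mathsf C+\frac{2\langle\theta_u,\zeta\rangle+r(d-\|\zeta\|^2)}{2(1+r)}.\tag{12}$$
Its law does not depend on $\theta_u$. Taking $\theta_u=\sqrt r(1,\dots,1)$ shows that it is again such a sum.

The central limit theorem and (11), with $t=d^{1/4}$, give $\limsup\mathbb E\kappa\le\Psi(z)$. In the Gaussian model, $\kappa\le\Psi(z)+o(1)$ holds uniformly over the types. Theorem 4.7 now gives the upper bound on the regret. The lower bounds are trivial for $z=+\infty$, so assume $z<+\infty$.

### C.2. The Lower Bound in the Product Model

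Put $t=2\log(1+\alpha)+d^{1/4}=o(\sqrt d)$ and $\epsilon=e^{-t/2}$. Let $T=\{f:\max_u\pi_u(f)\ge1-\epsilon\}$.

Draw the types and then $F\sim W_1$. For $v\ne1$, the type $\theta_v$ is independent of $F$, so $\mathbb E e^{\imath_v(F)}=1$. By Markov's inequality, $\sum_{v\ne1}e^{\imath_v(F)}\le Ne^{t/2}$ with probability at least $1-\epsilon$. If also $\imath_1(F)>\log N+t$, then $\pi_1(F)\ge1/(1+\epsilon)$ and $F\in T$. Symmetry and the central limit theorem give
$$\mathbb E\bar W(T)\ge\Psi(z)-o(1).$$
Since $\kappa\ge(1-\epsilon)^2\bar W(T)$, it follows that $\mathbb E\kappa\to\Psi(z)$.

On client $u$, a sign with conditional mean $\psi_{e_u}(S)$ has conditional mean $\rho\mathbf 1[Y=1]$ given $(Y,G)$. Data processing and (4) therefore give
$$I(Y;S\mid G,U=u)\ge\beta\rho^2/4.\tag{13}$$
Thus the encoder $\Phi_T$ of Appendix A.3 has $H(Y\mid\Phi_T,U)\le H(Y\mid G)-\beta\rho^2\bar W(T)/4$. By (5), $I(U;Y\mid\Phi_T)\le2B\epsilon$. Equation (6) and Lemma 4.1 yield
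$$\underline{\operatorname{Reg}}_\alpha\ge c_0\bar W(T)-2(1+\alpha)B\epsilon.$$
The last term tends to zero.

### C.3. The Lower Bound in the Gaussian Model

A hard constraint must hold on every client, so we need a decoder that works for all clients simultaneously. Fix a real $z'>z$ and set
$$\lambda=d\mathsf C+z'\sqrt{d\mathsf V},\qquad A_v=\{\imath_v>\lambda\}.$$
By (12), $W_u(A_u)=\Psi(z')+o(1)$ uniformly in $u$. For large $d$, we have $Ne^{-\lambda}\le e^{-d^{1/4}}$ and $N\le e^{2\mathsf Cd}$. We claim that, with probability tending to one,
$$\sum_{v\ne u}W_u(A_v)\le d^{-1/2}\qquad\text{for every }u.\tag{14}$$

**Step 1: The mean.** Let $W_\circ=\mathbb E W_u$, and let $\phi_d$ be the standard Gaussian density. If the mean of a unit-covariance Gaussian is uniform on a sphere of radius $R$, the mixture has density
$$\phi_d(f)\,e^{-R^2/2}\,\mathbb E_\omega\cosh(R\langle f,\omega\rangle),$$
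where $\omega$ is a uniform unit vector. The last factor is nondecreasing in $R$.

The law $W_\circ$ corresponds to $R^2=rd$, while $W_*$ is the mixture with $R^2/r$ chi-squared with $d$ degrees of freedom. By Stirling's formula, this variable lies in $[d,d+1]$ with probability $\Omega(d^{-1/2})$. Restricting the mixture to that event gives $W_\circ\le C_r\sqrt d\,W_*$, where $C_r$ depends only on $r$.

For $v\ne u$, rotation invariance shows that $\mathbb E[W_u(A_v)\mid\theta_u]$ is constant. It therefore equals $\mathbb EW_\circ(A_v)$. As $W_*(A_v)\le e^{-\lambda}$,
$$\sum_{v\ne u}\mathbb E[W_u(A_v)\mid\theta_u]\le\mu_d:=C_r\sqrt d\,e^{-d^{1/4}}.\tag{15}$$

**Step 2: The individual terms.** The squared sine of the angle between two types has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. Hence, for $\gamma\le1$,
$$\Pr\big[\|\theta_u-\theta_v\|\le\gamma\sqrt{rd}\big]\le\gamma^{d-1}.$$
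Take $\gamma=e^{-5\mathsf C}$. By a union bound, all pairs satisfy $\delta_{uv}:=\|\theta_u-\theta_v\|^2\ge\gamma^2rd$ with probability tending to one.

On this event, for $F=\theta_u+\zeta$,
$$\imath_v(F)=\imath_u(F)-\delta_{uv}/2+\langle\zeta,\theta_v-\theta_u\rangle.$$
For large $d$ we have $|\lambda-d\mathsf C|\le\delta_{uv}/8$. Thus $F\in A_v$ requires
$$\imath_u(F)-d\mathsf C>\delta_{uv}/8\qquad\text{or}\qquad\langle\zeta,\theta_v-\theta_u\rangle>\delta_{uv}/4.$$
By (12) and the Gaussian and chi-squared tail bounds, both events have probability $e^{-\Omega(d)}$, uniformly over pairs. In particular, $W_u(A_v)\le d^{-2}$ for all $u\ne v$ when $d$ is large.

**Step 3: All clients at once.** Given $\theta_u$, the variables $x_{uv}=\min\{d^2W_u(A_v),1\}$, $v\ne u$, are independent and lie in $[0,1]$. By (15), for large $d$,
$$\mathbb E\Big[\exp\sum_{v\ne u}x_{uv}\;\Big|\;\theta_u\Big]\le\exp\big((e-1)d^2\mu_d\big)\le2.$$
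The probability that some $u$ has $\sum_{v\ne u}x_{uv}>d^{3/2}$ is at most $2Ne^{-d^{3/2}}\to0$. Together with Step 2, this proves (14).

**Step 4: Traceability.** Let $T_u=A_u\setminus\bigcup_{v\ne u}A_v$ and $T=\bigcup_uT_u$. These sets are disjoint, and (14) gives
$$W_u(T_u)\ge\Psi(z')-o(1),\qquad W_u(T\setminus T_u)\le d^{-1/2}$$
for every $u$. By Lemma 4.3, $(\mathbf 1_T,1-o(1))$ is admissible. Hence $\mathsf T\ge\Psi(z')-o(1)$ with probability tending to one.

Let $z'\downarrow z$ and use $\mathsf T\le\kappa\le\Psi(z)+o(1)$. Both $\mathsf T$ and $\kappa$ converge to $\Psi(z)$ in probability, and in mean because they are bounded. Theorem 4.4 gives the lower bound for every $\alpha$. This completes the proof of Theorem 4.9. □

## D. Predictive Personalized Features

*Proof of Theorem 4.10.* The bound $\mathbb P(Y=y\mid X,U)\ge b$ still holds.

**Lower bound.** Under $Q_0$, the shortcut is independent of the other features and the label, so $\mathcal R_u(Q_0)\ge H(Y\mid G,F,U=u)$. Equation (2) gives
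$$\operatorname{Gap}(\Phi)\ge\frac M{M-1}\big(H(Y\mid G,F,U)-H(Y\mid\Phi)\big).$$
The gap is nonnegative, so the factor $M/(M-1)$ may be dropped.

The argument for (13), conditioned on $(G,F,U)$, gives $H(Y\mid G,F,U)-H(Y\mid X,U)\ge\beta\rho^2/4$. The argument of Appendix A.3, with the identity encoder and weights $\mathbb P(U=v\mid G,F)$, gives
$$H(Y\mid\Phi)\le H(Y\mid X,U)+(1+\alpha)B(1-\kappa)+\xi$$
for every $\xi$-minimizer. These three inequalities prove the lower bound.

**Upper bound.** Define $\bar W_e$, $\bar W$ and $L_e$ as in Appendix B, conditionally on $(G,Y)$, and average $\chi_e$ over $(G,Y)$. The functions $\ell$ and $\Gamma_k$ are bounded in absolute value by $1/b$. For a balanced assignment, Cauchy–Schwarz bounds the left side of (8) by $b^{-1}\sqrt{2m\chi}$. Thus (8) holds for these functions with $\mathcal D$ replaced by 1.

Steps 2 and 3 use only (8), calibration, and linearity in $Q$. They give (9) with the same replacement, so
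$$\operatorname{Gap}(\Phi)\le2A\big(\sqrt I+\sqrt\chi\big).$$
Comparison with $G$ gives $\alpha I\le\log K+\xi$.

Apply Step 5 with $\pi_u=\mathbb P(U=u\mid G,F,Y)$, which does not depend on the assignment. Bayes' rule gives $\pi_u\le\mathbb P(U=u\mid G,F)/\beta$. Therefore $\mathbb E\sum_u\pi_u^2=\mathbb E\pi_U\le\kappa/\beta$, and
$$\mathbb E[\sqrt\chi\,\mathbf 1_{\rm balanced}]\le\sqrt{2m\kappa/\beta}.$$
Unbalanced assignments contribute at most $8m^2B\kappa\le8m^2B\sqrt\kappa$. This proves the upper bound.

**Comparison of $\kappa$ and $\kappa_0$.** Jensen's inequality gives $\kappa_0\le\kappa$. Observing an $n$-valued variable multiplies the best probability of guessing $U$ by at most $n$, and $G$ is independent of $(U,F_0)$. Hence
$$\kappa\le\mathbb E\max_u\mathbb P(U=u\mid G,F_0,F_1)\le n\,\mathbb E\max_u\mathbb P(U=u\mid F_0)\le n\sqrt{\kappa_0}.\qquad\square$$
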